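\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\bC}{\mathbf{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Dimension-free power of graph-based two-sample tests for location and scale alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized edge-count test was designed to detect both location and scale differences in high dimension. Existing results on its power fix the dimension, fix the sample size, or tie the two together. This paper removes these restrictions. For a class of log-concave distributions containing all Gaussian distributions, we show that every sufficiently separated location-scale alternative drives one of the two within-sample edge counts of the $k$-MST to nearly its largest possible value. The sample size and separation required do not depend on the dimension or the covariance. The generalized edge-count statistic turns this into dimension-free power if and only if an explicit ratio of covariance eigenvalues stays bounded. Otherwise it can miss two completely separated Gaussian samples. A one-sided permutation test on the same graph has dimension-free power for every covariance. In contrast, the original edge-count test needs $e^{(\gamma^*+o(1))d}$ observations against a Gaussian scale alternative in dimension $d$ when the more dispersed sample is the larger one, and we determine $\gamma^*$.
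\end{abstract}

\section{Introduction}
\label{sec:intro}

Similarity graphs are now a standard tool for comparing two samples with many features. \cite{friedman1979multivariate} built a minimum spanning tree (MST) on the pooled observations and rejected the null hypothesis when few edges joined the two samples. This is the \emph{edge-count test}. \cite{schilling1986multivariate} and \cite{henze1988multivariate} studied its nearest neighbor versions. \cite{chen2017new} argued, from a packing calculation, that it cannot detect a scale difference in high dimension at any realistic sample size. They proposed the \emph{generalized edge-count test}, which uses the two within-sample counts jointly. Its motivation was that location and scale alternatives both move these counts, whatever the dimension. They supported this claim by a geometric argument and by simulation.

Most of the theory keeps the dimension $d$ fixed and lets the sample size $N$ grow. \cite{henze1999multivariate} proved that the edge-count test is consistent, and \cite{chen2017new} extended this to their test. \cite{bhattacharya2019general, bhattacharya2020asymptotic} and \cite{kanekar2025power} obtained efficiencies and detection thresholds. In this regime both tests are consistent, and the theory does not say how large $N$ must be for a given $d$.

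A second line of work keeps $N$ fixed and lets $d$ grow, so that the normalized distances converge to constants. In this regime, edge-count tests can have power tending to zero, and several modifications are consistent \citep{biswas2014distribution, mondal2015high, sarkar2020some}. \cite{zhu2023mitigating} and \cite{bai2023robust} showed that nodes of large degree, called hubs, weaken the generalized edge-count test. The former also proved consistency on a degree-penalized graph with either $d$ or $N$ fixed. The work closest to ours is \cite{chen2026dimension}, in which $d$ and $N$ grow together. It derives the local power of the generalized test on the directed nearest neighbor graph, for balanced isotropic Gaussian samples with $d$ a small multiple of $\log N$.

These results leave open the question that motivated the generalized test. Is there one sample size beyond which it detects location and scale alternatives in \emph{every} dimension? We answer this question for the $k$-MST and a nonparametric class of distributions, with no relation assumed between $N$ and $d$. In Section \ref{sec:problem}, we find the exact exponential sample size needed by the edge-count test. In Section \ref{sec:pattern}, we prove that one within-sample count is always nearly maximal, and we bound the hubs. In Section \ref{sec:power}, we characterize the covariances for which the generalized test has dimension-free power, and give a test that has it for all covariances. Section \ref{sec:discussion} discusses limitations and Section \ref{sec:conclusion} concludes.

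\section{The problem}
\label{sec:problem}

Let $X_1,\dots,X_n\sim F_\bX$ and $Y_1,\dots,Y_m\sim F_\bY$ be independent observations with densities on $\mathbb{R}^d$, and let $N=n+m$. The graph $G$ is the Euclidean $k$-MST on the pooled observations. It is the union of $T_1,\dots,T_k$, where $T_j$ is the MST among the edges not used by $T_1,\dots,T_{j-1}$. If those edges do not connect all nodes, we take the minimum spanning forest. We write $|G|$ for the number of edges and $|G_i|$ for the degree of node $i$.

Let $R_0$ be the number of between-sample edges, and let $R_1$ and $R_2$ be the numbers of edges within samples $\bX$ and $\bY$. Under random permutation of the sample labels, let $\mu_i$ be the mean of $R_i$ and let $\Sigma$ be the covariance matrix of $(R_1,R_2)'$. The edge-count test rejects for small values of $Z_0$, the standardized version of $R_0$. The generalized edge-count test rejects for large values of
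$$S=(R_1-\mu_1,R_2-\mu_2)\,\Sigma^{-1}\,(R_1-\mu_1,R_2-\mu_2)',$$
with a pseudo-inverse if $\Sigma$ is singular. It is calibrated by permutation or by the $\chi^2_2$ distribution. The moment formulas of \cite{chen2017new} give
\begin{equation}\label{eq:moments}
\mu_1=\frac{|G|n(n-1)}{N(N-1)},\quad \mu_2=\frac{|G|m(m-1)}{N(N-1)},\quad \Sigma_{11},\Sigma_{22}\le |G|+\sum_{i=1}^N|G_i|^2 .
\end{equation}

Consider the motivating model of that paper, $F_\bX=\cN(\mathbf{0},I_d)$ and $F_\bY=\cN(\bmu,\sigma^2I_d)$ with $\sigma>1$. For $0<y\le s+\tau$, define the noncentral chi-square rate function
\begin{equation}\label{eq:rate}
I_{s,\tau}(y)=\frac12\left(\frac{y+\tau}{s}-z_s+\log\frac{s(1+z_s)}{2y}\right),\qquad z_s=\sqrt{1+4\tau y/s^2}.
\end{equation}

\begin{theorem}\label{thm:FR}
Fix $\sigma>1$ and $k$. The equation $I_{1,\sigma^2}(y)=I_{\sigma^2,\sigma^2}(y)$ has a unique root $y^*$ in $(0,1+\sigma^2)$. Let $\gamma^*=I_{1,\sigma^2}(y^*)>0$. Suppose that $N,d\to\infty$, $\|\bmu\|_2^2=o(d)$, $n/N\to p\in(0,1/2)$ and $(\log N)/d\to\gamma\in[0,\infty)$.
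\begin{enumerate}[\quad (1)]
\item If $\gamma<\gamma^*$, then $Z_0\to+\infty$ in probability, and the power of the edge-count test tends to $0$.
\item If $\gamma>\gamma^*$, then $Z_0\to-\infty$ in probability, and the power tends to $1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{sec:proof-FR}. For $\sigma=1.1$, we get $y^*\approx0.111$ and $\gamma^*\approx1.196$. At $d=100$, the leading term $e^{\gamma^*d}$ is about $10^{52}$.

The proof shows that the neighbors of a typical $\bY$ point are in sample $\bX$ below the threshold, and in sample $\bY$ above it. So the graph changes character as $N$ grows, and power at one sample size does not imply power at a larger one. We need a feature of the graph that persists through such changes.

\section{A common pattern in every dimension}
\label{sec:pattern}

Let $A$ be a positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $\|A\|_F=(\tr A^2)^{1/2}$. For $\kappa\ge1$, let $\mathcal{P}(A,\kappa)$ be the class of mean-zero distributions with a density $e^{-V}$, $V\in C^2(\mathbb{R}^d)$, such that
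$$A^{-1}\preceq\nabla^2V\preceq\kappa A^{-1}.$$
The class contains $\cN(\mathbf{0},A)$. When $\kappa>1$, it also contains skewed distributions with nonlinear dependence. No bound is placed on the condition number of $A$.

We take $F_\bX\in\mathcal{P}(A,\kappa)$, and let $F_\bY$ be the distribution of $\bmu+\sigma X$, where $X\sim F_\bX$ and $1\le\sigma\le\sigma_0$. Centering $F_\bX$ and taking $\sigma\ge1$ lose no generality. The separation is measured by
$$\Delta=\frac{\|\bmu\|_2^2+(\sigma^2-1)\tr A}{\|A\|_F}.$$
For Gaussian data, $\Delta$ is $\bE\|X_1-Y_1\|_2^2-\bE\|X_1-X_2\|_2^2$ divided by the standard deviation of $\|X_1-X_2\|_2^2$, up to a factor $\sqrt8$.

By the \emph{\textbf{joint limiting regime}} we mean that $N\to\infty$ and $n/N\to p\in(0,1)$, with $k$, $\kappa$ and $\sigma_0$ fixed, while $d$, $A$, $F_\bX$, $\bmu$ and $\sigma$ depend on $N$ \emph{in an arbitrary way}. We write $q=1-p$.

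\begin{theorem}\label{thm:pattern}
Suppose that $\Delta\to\infty$, however slowly, in the joint limiting regime. For a fixed $K$, let $\pi_\bX$ be the probability that $X_1$ has a point of the other sample among its $K$ nearest neighbors, and define $\pi_\bY$ likewise. Then $\min(\pi_\bX,\pi_\bY)\to0$, and
\begin{equation}\label{eq:pattern}
\max\left(\frac{R_1}{kn},\frac{R_2}{km}\right)\to1\quad\text{in probability.}
\end{equation}
\end{theorem}

Since $G$ is a union of $k$ forests, both ratios in \eqref{eq:pattern} are less than $1$. Their null expectations are at most $p+o(1)$ and $q+o(1)$.

The proof is in Appendix \ref{sec:proof-pattern}, and it rests on convexity. Let $\cB(x,r)$ be the ball with center $x$ and radius $r$, and consider
$$\eta\mapsto\log F_\bX\big(\cB(\tau x+\eta\bmu,\tau r)\big),\qquad\tau=1+\eta(\sigma-1).$$
At $\eta=0$, this is the log mass that an $\bX$ point at $x$ sees from its own distribution. It is also the log mass that a $\bY$ point at $\bmu+\sigma x$ sees from its own distribution within radius $\sigma r$. At $\eta=-1/\sigma$ and $\eta=1$, it gives the log masses that these two points see from the other distribution. The function is concave, so it cannot increase on both sides of $0$. The main work is to show that it decreases by a large amount, and on the same side for most $x$.

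The next lemma transfers statements about neighbors to the $k$-MST. We call an edge a \emph{$K$-NN edge} if one of its ends is among the $K$ nearest neighbors of the other.

\begin{lemma}\label{lemma:tree}
Let $K<N$ be even and let $\varepsilon_K=k(4k+2)/K$. For any $N$ points with distinct distances, the following hold.
\begin{enumerate}[\quad (1)]
\item At most $\varepsilon_KN$ edges of $G$ are not $K$-NN edges.
\item If all but $l$ points of a set $I$ have their $K$ nearest neighbors in $I$, then $G$ has at least $k(|I|-l)-\varepsilon_KN$ edges inside $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a node heavy if its degree exceeds $K/2$. There are at most $4kN/K$ heavy nodes. Call a nonempty set small if it has at most $K/2$ nodes and none is heavy. Among any disjoint nonempty sets, at most $(4k+2)N/K$ are not small.

Let $U$ be small. Take the shortest edge $(v,v')$ with $v\in U$ and $v'\notin U$ that is not in $T_1,\dots,T_{j-1}$. It exists because $N>K$, and it belongs to $T_j$ by the cut property. Any other point closer to $v$ than $v'$ is in $U$ or is already joined to $v$. Hence $v'$ is among the $K$ nearest neighbors of $v$.

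It follows that the forest formed by the $K$-NN edges of $T_j$ has no small component. Also, every small component of $T_j$ restricted to $I$ contains one of the $l$ exceptional points. The number of edges in a forest is the number of nodes minus the number of components. Summing over $j$ gives both claims.
\end{proof}

By \eqref{eq:moments}, the significance of a large count depends on the degrees. The usual bound on the degrees is the kissing number, which is exponential in $d$. We replace it by the following result, proved in Appendix \ref{sec:proof-hub}.

\begin{theorem}\label{thm:hub}
In the joint limiting regime, the following hold.
\begin{enumerate}[\quad (1)]
\item The within-sample edges of $G$ form a graph of maximum degree $o_P(N)$. The $k$-MST built on sample $\bX$ alone also has maximum degree $o_P(N)$.
\item If $\bmu'A\bmu=O(\tr A^2)$ and $2\lambda_1^2\le\tr A^2$, then $\max_i|G_i|=o_P(N)$.
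\end{enumerate}
\end{theorem}

\section{Power comparison}
\label{sec:power}

The behavior of $S$ is governed by the ratio
$$\rho(A)=\frac{\lambda_1\tr A}{\tr A^2}\ge1 .$$

\begin{theorem}\label{thm:S}
Let $\mathcal{A}$ be any family of positive definite matrices, of any sizes. Consider sequences in the joint limiting regime with $A\in\mathcal{A}$, $\|\bmu\|_2^2=O(\tr A)$ and $\Delta\to\infty$.
\begin{enumerate}[\quad (1)]
\item If $\sup_{\mathcal{A}}\rho<\infty$, then $S\to\infty$ in probability along every such sequence. The power tends to $1$ at every level, under either calibration.
\item If $\sup_{\mathcal{A}}\rho=\infty$, then for every $\sigma\in(1,\sigma_0]$ and every $p$ there is such a sequence, with Gaussian data, along which $S\le k/(pq)+o_P(1)$. If $k=1$ and $n=m$, then $\bP(S<4)\to1$ along it.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{sec:proof-S}. Because the sequences are arbitrary, part (1) is a uniform statement. For each $\varepsilon>0$ there is a constant $C$ such that the power is at least $1-\varepsilon$ whenever
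\begin{equation}\label{eq:uniform}
N\ge C\quad\text{and}\quad\Delta\ge C .
\end{equation}
The constant depends only on $\varepsilon$, the level, $k$, $\kappa$, $\sigma_0$, and upper bounds on $N/\min(n,m)$, $\rho(A)$ and $\|\bmu\|_2^2/\tr A$. Indeed, if there were no such constant, the failures would form a sequence contradicting part (1). In the model of Theorem \ref{thm:FR}, we have $\rho=1$ and $\Delta\ge(\sigma^2-1)\sqrt d$. So replacing $R_0$ by $S$ reduces the required sample size from $e^{(\gamma^*+o(1))d}$ to a constant.

The ratio $\rho(A)$ is at most the condition number of $A$, so part (1) covers autoregressive covariances with a fixed coefficient. Part (2) applies to $A=\operatorname{diag}(\lambda,1,\dots,1)$ whenever $\lambda\to\infty$ and $\lambda=o(d)$. It also applies to $\lambda_j=j^{-a}$ with $0<a\le1$. In the sequence we construct, every distance within sample $\bX$ is smaller than every other distance. Yet on the MST with $n=m$, the $\chi^2_2$ test at the 5\% level has power tending to $0$, since its critical value is $5.99$. The reason is that all of sample $\bY$ attaches to a single point of sample $\bX$, which inflates $\Sigma$.

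Theorem \ref{thm:pattern} holds for every $A$, so the counts still contain the information. To recover it, let $\hat p_i$ be the permutation probability that $R_i$ is at least its observed value. The \emph{one-sided test} rejects when $\min(\hat p_1,\hat p_2)\le\alpha/2$. It has level at most $\alpha$ for all $n$ and $m$. Rejecting when either within-sample count is large was proposed by \cite{chen2022new} for assessing covariate balance. Here we use the exact permutation tails, which need not be close to normal.

\begin{theorem}\label{thm:onesided}
If $\Delta\to\infty$ in the joint limiting regime, then the power of the one-sided test tends to $1$ at every level. No further condition on $A$ or $\bmu$ is needed.
\end{theorem}

The proof is in Appendix \ref{sec:proof-onesided}.

\begin{remark}\label{remark:lower}
For $A=I_d$, the separation in \eqref{eq:uniform} is reached when $\|\bmu\|_2$ is of order $d^{1/4}$ or $\sigma-1$ is of order $d^{-1/2}$. No test based on interpoint distances improves these orders with a bounded sample size: for Gaussian data, its power at level $\alpha$ is at most $\alpha+m\Delta$.

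This follows from a standard argument \citep{ingster2003nonparametric}. By rotation invariance, we may average $\bmu$ over a sphere. The $\chi^2$ divergence of the resulting law of sample $\bY$ from $\cN(\mathbf{0},\sigma^2I_d)^{\otimes m}$ is at most $e^{m^2\Delta^2/2}-1$. The Kullback--Leibler divergence of the latter from $\cN(\mathbf{0},I_d)^{\otimes m}$ is at most $m\Delta^2/4$. When $m\Delta\le1$, the two total variation distances therefore sum to at most $m\Delta$.
\end{remark}

\begin{remark}\label{remark:functional}
Let $M_N=(A+\|A\|_F(\log N)^{-1/2}I_d)^{-1}$. The proofs show that Theorems \ref{thm:pattern} and \ref{thm:onesided} hold under the weaker condition
$$\bmu'M_N\bmu+(\sigma-1)\frac{\tr(AM_N)}{\|AM_N\|_F}\to\infty .$$
This matters for functional data. If the observations are the first $d$ Karhunen--Lo\`eve coordinates of Brownian paths, $\bmu=\mathbf 0$ and $\sigma>1$ is fixed, then $\Delta$ is bounded. The weaker condition holds as soon as $\min(N,d)\to\infty$.
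\end{remark}

\section{Discussion}
\label{sec:discussion}

Our results concern alternatives with $\Delta$ large, and we have not made the constant in \eqref{eq:uniform} explicit. They complement the local power results of \cite{bhattacharya2020asymptotic} and \cite{chen2026dimension}, which treat weaker signals in a restricted range of dimensions.

The failure in Theorem \ref{thm:S}(2) is most serious for sparse graphs. For the 5-MST with $n=m$, the bound on $S$ is $20$. It then prevents rejection only at levels below $e^{-10}$, such as those used in multiple testing. Theorem \ref{thm:FR} requires the more dispersed sample to be the larger one. We have not determined the threshold for $p=1/2$, where first-order terms cancel. Finally, the proofs use log-concavity and the Euclidean distance, and they do not cover general changes of covariance.

\section{Conclusion}
\label{sec:conclusion}

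Under a separated location-scale alternative in $\mathcal{P}(A,\kappa)$, one of the two samples finds almost all of its neighbors within itself. This holds in every dimension and at every large sample size. The edge-count test can need exponentially many observations in spite of it. The generalized edge-count test needs only a bounded number, at every level, exactly when $\rho(A)$ is bounded. The one-sided permutation test needs only a bounded number for every covariance.

\appendix

\section{Proofs}
\label{sec:proofs}

We write $F=F_\bX$, $X\sim F$ and $\delta=\sigma-1$, and we work in an eigenbasis of $A$. For a vector $v$, $|v|$ is the Euclidean norm and $|v|_B=(v'Bv)^{1/2}$. The positive constants $c$ and $C$ may change from line to line, and depend only on $k$, $\kappa$, $\sigma_0$ and $p$. We use five known facts.

\begin{enumerate}[(F1)]
\item Marginals of log-concave functions are log-concave \citep{prekopa1973logarithmic}. In particular, $y\mapsto\bP(|x-X|^2\le y)$ is log-concave.
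\item Let $Z$ have density proportional to $e^{-U}$ on a convex set, with $U$ convex. If $\nabla^2U\succeq B^{-1}$, then $\bV f(Z)\le\bE|\nabla f(Z)|_B^2$ \citep{brascamp1976extensions}. If the set is $\mathbb{R}^d$ and $\nabla^2U\preceq B^{-1}$, then $\bC(Z)\succeq B$, by the Cram\'er--Rao inequality.
\item A log-concave density on $\mathbb{R}$ with standard deviation $v$ is at most $1/v$ everywhere, and at least $1/(8v)$ at its mean \citep[Lemma 5.5]{lovasz2007geometry}.
\item For a log-concave vector $Z$ and any norm, $\bE\|Z\|^4\le C(\bE\|Z\|^2)^2$ and $\bP(\|Z\|^2\le\varepsilon^2\bE\|Z\|^2)\le C\varepsilon$, with $C$ universal \citep{borell1974convex, latala1999equivalence}.
\item For a set $\cB$ with $F(\cB)>0$, one can couple $X$ and $Z\sim F(\cdot\mid\cB)$ so that $\bE|X-Z|^2_{A^{-1}}\le2\log(1/F(\cB))$ \citep{otto2000generalization}.
\end{enumerate}
When $\nabla^2U\succeq A^{-1}$, (F2) gives
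\begin{equation}\label{eq:score}
\bV\ip{v}{\nabla V(Z)}\le\kappa^2|v|^2_{A^{-1}} .
\end{equation}

\subsection{Proof of Theorem \ref{thm:FR}}
\label{sec:proof-FR}

We use Theorem \ref{thm:hub}, whose proof does not depend on this subsection. Let $a=\sigma^2$. For $\tau\in\{1,a\}$, let $\psi_\tau=2(I_{1,\tau}-I_{a,\tau})$ on $(0,1+\tau]$. Differentiating \eqref{eq:rate},
$$\psi_\tau'(y)=1-\frac1a-\frac{2\tau(1-a^{-2})}{z_1+z_a},$$
which is increasing. So $\psi_\tau$ is convex. Also $\psi_\tau(1+\tau)=-2I_{a,\tau}(1+\tau)<0$. The limit $\psi_\tau(0+)=\tau(1-1/a)-\log a$ is negative for $\tau=1$ and positive for $\tau=a$. Hence $\psi_1<0$ throughout, while $\psi_a$ has a unique zero $y^*$, where it changes from positive to negative.

Let $Z\sim\cN(\mathbf{0},sI_d)$ and $|x|^2/d\to\tau$. Then
$$-\frac1d\log\bE e^{-\theta|x-Z|^2}\to\frac12\log(1+2\theta s)+\frac{\theta\tau}{1+2\theta s},\qquad \theta>-\frac1{2s}.$$
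By the G\"artner--Ellis theorem, $\bP(|x-Z|^2\le yd)=\exp\{-dI_{s,\tau}(y)+o(d)\}$ for $y<s+\tau$. The probability tends to $1$ for $y>s+\tau$. The function $I_{s,\tau}$ decreases continuously from $\infty$ to $0$.

Since $|\bmu|^2=o(d)$, these estimates apply in probability with $\tau=1$ around an $\bX$ point and $\tau=a$ around a $\bY$ point. The ball of radius $\sqrt{yd}$ contains a diverging number of points from the sample with variance $s$ if $I_{s,\tau}(y)<\gamma$ or $y>s+\tau$. It contains no such point other than its center if $I_{s,\tau}(y)>\gamma$.

Suppose $\gamma<\gamma^*$. If $\gamma>0$, there is a $y>y^*$ with $I_{1,a}(y)<\gamma<I_{a,a}(y)$. If $\gamma=0$, take $y\in(1+a,2a)$. In both cases, for every fixed $K$, all but $o_P(N)$ of the $\bY$ points have their $K$ nearest neighbors in sample $\bX$. Lemma \ref{lemma:tree}(1), with $K$ arbitrarily large, gives $R_2=o_P(N)$. Every node has degree at least $k$, so $R_0\ge km-2R_2$. On the other hand, $\mu_0\le2knm/N=(2p+o(1))km$. Since $p<1/2$, we have $R_0-\mu_0\ge cN$ with probability tending to $1$.

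Suppose $\gamma>\gamma^*$. There is a $y<y^*$ with $I_{a,a}(y)<\gamma<I_{1,a}(y)$. Since $\psi_1<0$, there is also a $y$ with $I_{1,1}(y)<\gamma<I_{a,1}(y)$. So all but $o_P(N)$ points have their $K$ nearest neighbors in their own sample. Hence $R_0=o_P(N)$, while $\mu_0\ge cN$.

By \eqref{eq:moments} and Theorem \ref{thm:hub}(2), the permutation variance of $R_0=|G|-R_1-R_2$ is $o_P(N^2)$. This gives the limits of $Z_0$. The limits of the power follow directly under normal calibration, and from Chebyshev's inequality under permutation calibration.

\subsection{Two lemmas on the mass of small balls}
\label{sec:lemmas}

We study small balls by exponential tilting, as is usual in rate-distortion theory \citep{dembo2002source}. We need errors that are bounded uniformly in $N$, $d$ and $A$. For $x\in\mathbb{R}^d$ and $t>0$, let
$$Q(z)=\frac{|x-z|^2}{2t},\qquad\Psi(x,t)=-\log\int e^{-Q}\,dF,\qquad d\nu_{x,t}=e^{\Psi-Q}\,dF .$$
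By (F1), $\Psi$ is jointly convex in $(x,t)$. Let $Z\sim\nu=\nu_{x,t}$ have mean $b$ and covariance $\Gamma$. The Kullback--Leibler divergence of $\nu$ from $F$ is $H(x,t)=\Psi-\bE_\nu Q$. We also define
$$M=(A+tI)^{-1},\quad W=AM=\operatorname{diag}(w_j),\quad\omega(t)=\tr W^2,\quad\bar H(t)=\bE H(X,t).$$
Gradients of $\Psi$ and $H$ are taken in $x$.

The potential $U=V+Q$ of $\nu$ satisfies $A^{-1}+I/t\preceq\nabla^2U\preceq\kappa A^{-1}+I/t$. By (F2), $\Gamma$ lies between the inverses of these two matrices. Therefore
\begin{equation}\label{eq:hess}
\frac{tW}{\kappa}\preceq\Gamma\preceq tW,\qquad\nabla\Psi=\frac{x-b}{t},\qquad M\preceq\nabla^2\Psi=\frac{I-\Gamma/t}{t}\preceq\kappa M .
\end{equation}

\begin{lemma}\label{lemma:tilt}
For every $t>0$, the following hold with $\omega=\omega(t)$.
\begin{enumerate}[\quad (1)]
\item $\bV_\nu Q\ge c\,\omega$ for every $x$.
\item The vector $g=\bE\nabla\Psi(X,t)$ satisfies $|g|^2_{M^{-1}}\le C\omega$.
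\item At $x=X$, we have $\bE\,\bV_\nu Q\le C\omega$ and $\bV H(X,t)\le C\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $f=\ip{W(Z-b)}{\nabla U(Z)}-\tr W$. Integration by parts and \eqref{eq:hess} give $\bE_\nu f=0$ and
$$\bC_\nu(Q,f)=\frac{\tr(W\Gamma)}{t}\ge\frac{\omega}{\kappa},\qquad\bE_\nu f^2=\bE_\nu|W(Z-b)|^2_{\nabla^2U}+\omega\le(\kappa+1)\omega .$$
The claim follows from the Cauchy--Schwarz inequality.

(2) Let $\zeta\sim\cN(\mathbf{0},I_d)$ be independent of $X$. The density of $X+\sqrt t\zeta$ is proportional to $e^{-\Psi(\cdot,t)}$, so $\bE\nabla\Psi(X+\sqrt t\zeta,t)=0$. The Laplacian of $\Psi$ is $d/t-\tr\Gamma/t^2$. Its derivative in direction $v$ is $-\bC_\nu(f,\ip vZ)/t^3$, where now $f=|Z-b|^2$. We integrate the heat equation for $\bE\ip v{\nabla\Psi(X+\sqrt s\zeta,t)}$ over $0\le s\le t$, and obtain
$$|\ip vg|\le\frac1{2t^2}\sup_x|\bC_\nu(f,\ip vZ)| .$$
By (F2), $\bV_\nu f\le4t\tr(W\Gamma)\le4t^2\omega$. Since $\Gamma\preceq tI$, this gives $t|g|^2\le\omega$.

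Next, $\bC_\nu(f,\nabla U)=\bE_\nu\nabla f=0$, so $\bC_\nu(f,\ip vZ)=-t\,\bC_\nu(f,\ip v{\nabla V})$. With \eqref{eq:score}, this gives $|g|_A^2\le\kappa^2\omega$. The claim follows since $M^{-1}=A+tI$.

(3) By (F2), \eqref{eq:hess} and part (2),
$$\bE|\nabla\Psi|_A^2\le|g|_A^2+\bE\|A^{1/2}\nabla^2\Psi A^{1/2}\|_F^2\le C\omega .$$
By (F2) again, $\bV_\nu Q\le\bE_\nu|Z-x|^2_W/t\le\omega+|\nabla\Psi|_A^2$. This proves the first bound.

For the second, differentiation gives $\nabla H=-\bC_\nu(Q,\nabla_zQ)$. Integration by parts gives $\bC_\nu(Q,\nabla U)=\bE_\nu\nabla_zQ=-\nabla\Psi$. Hence $\nabla H=\nabla\Psi+\bC_\nu(Q,\nabla V)$. By \eqref{eq:score}, $|\nabla H|_A^2\le2|\nabla\Psi|_A^2+2\kappa^2\bV_\nu Q$, and (F2) applies.
\end{proof}

Add an independent standard exponential variable to $Q(Z)$. The sum has density $y\mapsto e^{\Psi-y}F(Q\le y)$, which is log-concave by (F1). Its mean is $\bE_\nu Q+1$ and its variance is $1+\bV_\nu Q$. By (F3) and Lemma \ref{lemma:tilt}(1), for all $x$, $t$ and $y$,
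\begin{equation}\label{eq:ball}
F(Q\le y)\le\frac{Ce^{y-\Psi}}{\sqrt{\omega(t)}},\qquad F(Q\le\bE_\nu Q+1)\ge\frac{e^{-H}}{8\sqrt{1+\bV_\nu Q}} .
\end{equation}
The next lemma shows that a single value of $t$ serves for most centers.

\begin{lemma}\label{lemma:radius}
Let $u\to0$, with $d$, $A$ and $F$ varying arbitrarily. Define $r(x)$ by $F(\cB(x,r(x)))=u$, and define $t$ by
\begin{equation}\label{eq:t}
\bar H(t)+\tfrac12\log\omega(t)=\log(1/u).
\end{equation}
Then $t\le C\|A\|_F/\sqrt{\log(1/u)}$, eventually $\omega(t)\ge1/4$, and
$$\frac{r(X)^2}{2t}\le\Psi(X,t)-\bar H(t)+O_P(1).$$
\end{lemma}

\begin{proof}
We have $-s\,\partial_sH(x,s)=\bV_\nu Q$, with $\nu$ and $Q$ taken at $s$. Also $\bar H(s)\to0$ as $s\to\infty$. By Lemma \ref{lemma:tilt},
\begin{equation}\label{eq:Hprime}
c\,\omega(s)\le-s\bar H'(s)\le C\omega(s).
\end{equation}
The function $\omega(s)$ decreases, and $s^2\omega(s)$ increases to $\|A\|_F^2$. Moreover $\omega(s)\ge\|A\|_F^2/(\lambda_1+s)^2\ge1/4$ for $s\le\|A\|_F$. Integrating \eqref{eq:Hprime} gives $c\,\omega(s)\le\bar H(s)\le C\|A\|_F^2/s^2$.

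The left side of \eqref{eq:t} decreases from $\infty$ to $-\infty$, so $t$ is well defined. It is at most $C\bar H(t)$. This gives $\bar H(t)\to\infty$ and the first two claims.

Write $\omega=\omega(t)$ and $\bar H=\bar H(t)$. Fix a large $a$, and let $C_a$ denote constants that may also depend on $a$. Define $t_+<t<t_-$ by $\bar H(t_\pm)=\bar H\pm a\sqrt\omega$. Since $\omega\le C\bar H$, we have $\bar H(t_-)\to\infty$. So eventually $t_-\le\|A\|_F$, and $\omega(s)\ge1/4$ on $[t_+,t_-]$. By \eqref{eq:Hprime}, $|\omega'(s)|\le2\omega(s)/s\le C|\bar H'(s)|$, and hence $|\omega(s)-\omega|\le Ca\sqrt\omega$ on this interval. These bounds and \eqref{eq:Hprime} give
\begin{equation}\label{eq:tpm}
\omega/C_a\le\omega(s)\le Ca\,\omega\ \text{ on }[t_+,t_-],\qquad|\log(t_\pm/t)|\le C_a/\sqrt\omega .
\end{equation}

Let $H_\pm=H(X,t_\pm)$. By Lemma \ref{lemma:tilt}(3) and the inequalities of Chebyshev and Markov, the following event has probability at least $1-C/a$: for both signs, $|H_\pm-\bar H(t_\pm)|\le a\sqrt\omega/2$, and $1+\bV_\nu Q\le a^2\omega$ at $(X,t_\pm)$. We work on this event.

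From now on $Q$ is taken at $(X,t)$. Put $\beta_\pm=t/t_\pm$, $\nu_\pm=\nu_{X,t_\pm}$ and $y_\pm=\bE_{\nu_\pm}Q+1/\beta_\pm$. The second bound in \eqref{eq:ball}, applied at $t_\pm$, gives
\begin{equation}\label{eq:ypm}
\log F(Q\le y_\pm)\ge-H_\pm-\tfrac12\log\omega-\log(8a).
\end{equation}
The divergence of $\nu_\pm$ from $\nu_{X,t}$ equals
$$H_\pm+\bE_{\nu_\pm}Q-\Psi(X,t)=\int_1^{\beta_\pm}(\beta-1)\,\bV_{\nu_{X,t/\beta}}Q\,d\beta .$$
Its expectation is at most $C_a$, by \eqref{eq:tpm} and Lemma \ref{lemma:tilt}(3). Hence $y_\pm=\Psi(X,t)-H_\pm+O_P(1)$.

For large $a$, the number $\bar H-\log(8a)$ lies between $H_-$ and $H_+$. Write it as a convex combination of them, and let $y$ be the same combination of $y_-$ and $y_+$. Then $y=\Psi(X,t)-\bar H+O_P(1)$. By (F1), \eqref{eq:ypm} and \eqref{eq:t}, we have $F(Q\le y)\ge u$, so $r(X)^2/(2t)\le y$. Since $a$ can be arbitrarily large, the lemma follows.
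\end{proof}

\subsection{Proof of Theorem \ref{thm:pattern}}
\label{sec:proof-pattern}

Fix $u_0>0$, let $u=u_0/N$, and take $t$ and $r(\cdot)$ from Lemma \ref{lemma:radius}. The quantities $M$, $W$, $\omega$, $g$ and $\bar H$ are evaluated at this $t$. For $-1/\sigma\le\eta\le1$, let $\tau=1+\eta\delta\in[1/\sigma_0,\sigma_0]$ and define
$$\Psi_\eta(x)=\Psi(\tau x+\eta\bmu,\tau t),\qquad D_\eta(x)=\Psi_\eta(x)-\tau\Psi_0(x)+(\tau-1)\bar H .$$
We have $\omega(\tau t)\ge\omega/\sigma_0^2$. The first bound in \eqref{eq:ball} at $\tau t$, Lemma \ref{lemma:radius} and \eqref{eq:t} give
\begin{equation}\label{eq:cross}
F\big(\cB(\tau X+\eta\bmu,\tau r(X))\big)\le u\exp\{-D_\eta(X)+O_P(1)\}.
\end{equation}
With dots denoting derivatives in $\eta$, write $D_\eta=L_\eta+\eta\xi$, where
$$L_\eta=\Psi_\eta-\Psi_0-\eta\dot\Psi_0\ge0,\qquad\xi=\dot\Psi_0-\delta\Psi_0+\delta\bar H .$$
Let $J=|\bmu|_M^2+\delta^2\tr W$. We prove three results for $\eta\in\{-1/\sigma,1\}$, with all functions evaluated at $X$:
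\begin{enumerate}[(1)]
\item $\bE L_\eta\ge cJ$.
\item $\bV D_\eta\le C\,\bE L_\eta$.
\item $\delta\tr W/\sqrt\omega\le C(|\bE\xi|+\sqrt J)$.
\end{enumerate}

We first show that they imply the theorem. Eventually $t\le\|A\|_F$, and then $J\ge|\bmu|^2/(2\|A\|_F)$. The derivative of $\log(\tr W/\sqrt\omega)$ in $\log t$ is $\sum w_j^2/\sum w_j-\sum w_j^3/\sum w_j^2\le0$. So $\tr W/\sqrt\omega$ is at least its limit $\tr A/\|A\|_F$ at $t=\infty$. By (3), $\Delta\to\infty$ implies $J+|\bE\xi|\to\infty$. The condition in Remark \ref{remark:functional} implies the same, because $t\le C\|A\|_F/\sqrt{\log N}$ eventually.

Choose $\eta\in\{-1/\sigma,1\}$ with $\eta\bE\xi\ge0$. By (1) and (2), $\bE D_\eta\ge c(J+|\bE\xi|)$ and $\bV D_\eta\le C\bE D_\eta$. Hence $D_\eta\to\infty$ in probability, and the left side of \eqref{eq:cross} is $o_P(1/N)$.

If $\eta=-1/\sigma$, that side equals $F_\bY(\cB(X,r(X)))$. So $\cB(X_1,r(X_1))$ contains no $\bY$ point with probability tending to $1$. The number of other $\bX$ points in it is binomial with parameters $n-1$ and $u_0/N$. If $\eta=1$, the same holds with the samples exchanged, for the ball $\cB(\bmu+\sigma X,\sigma r(X))$, whose $F_\bY$-mass is $u$. Letting $N\to\infty$ and then $u_0\to\infty$ gives $\min(\pi_\bX,\pi_\bY)\to0$. Markov's inequality and Lemma \ref{lemma:tree}(2), with $K$ arbitrarily large, give \eqref{eq:pattern}.

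To prove (1), let $U_\eta(z)=V(z)+|\tau x+\eta\bmu-z|^2/(2\tau t)$ and $\nu=\nu_{\tau x+\eta\bmu,\tau t}$. Direct calculation gives
$$\ddot U_\eta=\frac{|\bmu+\delta z|^2}{\tau^3t},\qquad\nabla_z\dot U_\eta=-\frac{\bmu+\delta z}{\tau^2t}.$$
By (F2) with $B=\tau tA(A+\tau tI)^{-1}$,
\begin{equation}\label{eq:curv}
\ddot\Psi_\eta=\bE_\nu\ddot U_\eta-\bV_\nu\dot U_\eta\ge\tau^{-2}\,\bE_\nu|\bmu+\delta Z|^2_{(A+\tau tI)^{-1}}\ge c\,\bE_\nu|\bmu+\delta Z|^2_M .
\end{equation}

Now take $x=X$ and consider the unconditional law of $Z$. By \eqref{eq:hess}, $\bV Z_j\ge\bE\Gamma_{jj}\ge ctw_j$. As a function of $X$, the conditional mean $b$ has Jacobian $\Gamma/t$. Thus $\bC(b_j,\partial_jV(X))=\bE\Gamma_{jj}/t\ge cw_j$, while $\bV\partial_jV(X)\le\kappa/\lambda_j$. This gives $\bV Z_j\ge\bV b_j\ge c\lambda_jw_j^2$. Using the first bound when $\lambda_j\le t$ and the second otherwise, we get $\bV Z_j\ge c\lambda_j$. Therefore
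\begin{equation}\label{eq:split}
\bE|\bmu+\delta Z|_M^2\ge|\bmu+\delta\bE Z|_M^2+c\,\delta^2\tr W .
\end{equation}

Next, $\bE Z=\eta\bmu-\tau t\,\bE\nabla\Psi(\tau X+\eta\bmu,\tau t)$. By \eqref{eq:hess}, $\nabla\Psi(\cdot,\tau t)$ is $C$-Lipschitz from $|\cdot|_M$ to $|\cdot|_{M^{-1}}$. We compare with $\bE\nabla\Psi(X,\tau t)$ and use Lemma \ref{lemma:tilt}(2). Since $t|v|_M\le|v|_{M^{-1}}$, $\bE|X|_M^2\le\tr W$ and $\omega\le\tr W$, we obtain
$$|\bE Z|_M\le C|\eta|\,|\bmu|_M+C\sqrt{\tr W}.$$
For $|\eta|\le c$, it follows that $|\bmu+\delta\bE Z|_M\ge|\bmu|_M/2-C\delta\sqrt{\tr W}$. With \eqref{eq:curv} and \eqref{eq:split}, this gives $\bE\ddot\Psi_\eta\ge cJ$ for $|\eta|\le c$. Since $\ddot\Psi_\eta\ge0$ for all $\eta$, Taylor's formula gives (1).

To prove (2), subtract from $\Psi$ its tangent plane at $(x,t)$. By joint convexity, the result is nonnegative. At $(\tau x+\eta\bmu,\tau t)$, its value is $L_\eta(x)$ and its gradient in the first argument is $v=\nabla D_\eta(x)/\tau$. Its Hessian in the first argument is at most $\kappa A^{-1}$, by \eqref{eq:hess}. Moving that argument by $-Av/\kappa$ gives the usual bound for smooth convex functions, $0\le L_\eta(x)-|v|_A^2/(2\kappa)$. So $|\nabla D_\eta|_A^2\le CL_\eta$, and (2) follows from (F2).

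To prove (3), let $\nu=\nu_{X,t}$. We have $\dot\Psi_0=\ip{\nabla\Psi}{\bmu+\delta X}-\delta\bE_\nu Q$ and $2\bE_\nu Q=\tr\Gamma/t+\ip{\nabla\Psi}{X-b}$. Also $\bE\Psi_0-\bar H=\bE\,\bE_\nu Q$. Hence
\begin{equation}\label{eq:xi}
\bE\xi=\ip g\bmu+\delta\,\bE\ip{\nabla\Psi}b-\delta\,\bE\tr\Gamma/t .
\end{equation}
By Lemma \ref{lemma:tilt}(2), $|\ip g\bmu|\le C\sqrt{\omega J}$. Let $P=\Gamma/t$, and note that $\bE b=-tg$. By (F2) and \eqref{eq:hess},
\begin{align*}
\bE|\nabla\Psi|^2_{M^{-1}}&\le|g|^2_{M^{-1}}+\bE\tr(A\nabla^2\Psi M^{-1}\nabla^2\Psi)\le C\tr W,\\
\bE|b|_M^2&\le|g|^2_{M^{-1}}+\bE\tr(APMP).
\end{align*}
By \eqref{eq:hess}, $tPMP\preceq P(I-P)P$. This matrix is bounded above both by $P\preceq W$ and by $I-P\preceq\kappa(I-W)$. Since $\lambda_j/t=w_j/(1-w_j)$,
$$\lambda_j(PMP)_{jj}\le\frac{w_j}{1-w_j}\min\{w_j,\kappa(1-w_j)\}\le2\kappa w_j^2 .$$
So $\bE|b|_M^2\le C\omega$, and the middle term in \eqref{eq:xi} is at most $C\delta\sqrt{\omega\tr W}\le C\sqrt{\omega J}$ in absolute value. Finally, $\tr\Gamma/t\ge\tr W/\kappa$. Thus $\delta\tr W\le C(|\bE\xi|+\sqrt{\omega J})$, and (3) follows from $\omega\ge1/4$.

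\subsection{Proof of Theorem \ref{thm:hub}}
\label{sec:proof-hub}

Fix $K$ and an ordered pair of samples, possibly equal. We show that two given points of the first sample are unlikely to share any of their $K$ nearest neighbors in the second. Once this probability tends to $0$, the number of pairs sharing such a neighbor is $o_P(N^2)$. Then no point is such a neighbor of more than $o_P(N)$ points. A $K$-nearest neighbor in the pooled data is also one among the points of its own sample. So Lemma \ref{lemma:tree}(1), with $K$ arbitrarily large, gives the degree bounds.

\medskip
\noindent\emph{Part (1).} Sample $\bY$ is a shifted and rescaled sample from $F$, so it suffices to treat sample $\bX$. Take $u=u_0/N$, $t$ and $r(\cdot)$ as before. Let $\cB_i=\cB(X_i,r(X_i))$ and $\bar X=(X_1+X_2)/2$. By the parallelogram identity, $\cB_1\cap\cB_2$ lies in the ball around $\bar X$ with squared radius $(r(X_1)^2+r(X_2)^2)/2-|X_1-X_2|^2/4$. Markov's inequality gives $F(Q\le y)\le e^{y-\Psi}$. By Lemma \ref{lemma:radius},
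\begin{align*}
\log F(\cB_1\cap\cB_2)&\le\frac{\Psi(X_1,t)+\Psi(X_2,t)}2-\Psi(\bar X,t)-\frac{|X_1-X_2|^2}{8t}-\bar H+O_P(1)\\
&\le\log u+\frac12\log\omega-\frac{|X_1-X_2|_W^2}{8\kappa t}+O_P(1).
\end{align*}
The second step uses $\nabla^2\Psi\preceq(I-W/\kappa)/t$ and \eqref{eq:t}.

Let $\Theta=\tr(AW)/t$. Then $\Theta\ge\omega$, and $\Theta\ge\|A\|_F^2/(t(\lambda_1+t))\to\infty$. By (F2), $\bE|X_1-X_2|_W^2/t\ge2\Theta/\kappa$. By (F4), $|X_1-X_2|_W^2/t\ge\sqrt\Theta$ with probability tending to $1$. Hence $F(\cB_1\cap\cB_2)=o_P(1/N)$, and with probability tending to $1$ no third $\bX$ point lies in $\cB_1\cap\cB_2$. Each $\cB_i$ contains at least $K$ other $\bX$ points, except with a probability that vanishes as $N\to\infty$ and then $u_0\to\infty$. This proves part (1).

\medskip
\noindent\emph{Part (2).} It remains to treat two different samples. After shifting and rescaling, we may assume that $\|A\|_F=1$ and that the second sample is drawn from $F$. The two given points are then $x_i=v+aX_i'$, $i=1,2$, where $X_1',X_2'\sim F$ are independent of each other and of the second sample. Here $a\in\{\sigma,1/\sigma\}$, and the assumptions give $|v|_A=O(1)$ and $\lambda_1^2\le1/2$.

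Let $x_0=(x_1+x_2)/2$ and $h=(x_1-x_2)/2$. Let $\sqrt s$ be the distance from $x_0$ to its $(2K+1)$th nearest point in the second sample. Put $\cB=\cB(x_0,\sqrt s)$ and $\varphi(z)=s-|x_0-z|^2$. Given $x_0$ and $s$, the $2K$ nearest points, in random order, are independent draws from $F(\cdot\mid\cB)$. They are also independent of $h$. Let $Z,Z'$ be two such draws, with mean $b$ and covariance $\Gamma$. Conditionally on $x_0$ and $s$, define
$$\bar\varphi=\bE\varphi(Z),\qquad\Lambda=\bE|Z-b|_A^2 .$$

Suppose that $z$ is among the $K$ nearest neighbors of both $x_1$ and $x_2$. At most $2K-2$ points are closer than $z$ to $x_1$ or to $x_2$. Every other point $z'$ satisfies
$$|x_0-z'|^2-|x_0-z|^2\ge2|\ip h{z'-z}| .$$
So $z$ is among the $2K$ points nearest to $x_0$, and so is at least one such $z'\ne z$. For this pair, $2|\ip h{z'-z}|\le\varphi(z)$.

Given $x_0$, the vector $h$ has a log-concave density whose potential has Hessian at most $2\kappa a^{-2}A^{-1}$. By (F2) and (F3), $\ip h{z'-z}$ has density at most $C/|z'-z|_A$. Applying (F4) to $Z-Z'$, we find that the conditional probability of a shared neighbor is at most
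$$CK^2\left(\varepsilon+\frac{\bar\varphi}{\varepsilon\sqrt\Lambda}\right)\quad\text{for every }\varepsilon>0 .$$
It therefore suffices to show that $\bar\varphi\to0$ in probability and that $\Lambda\ge c\min(\bar\varphi,1)$.

For the first claim, let $L=-\log F(\cB)$. Since $F(\cB)$ is a uniform order statistic of fixed rank, $L\to\infty$ in probability. Let $f(z)=|x_0-z|^2$. Given $x_0$, put $\varsigma^2=\bE|\nabla f(X)|_A^2\le4(|x_0|_A^2+1)$, which is $O_P(1)$. By (F2), $F(f\le\bE f(X)+2\varsigma)\ge3/4$. By the convexity of $f$ and the coupling in (F5),
$$s\ge\bE f(Z)\ge\bE f(X)+\bE\ip{\nabla f(X)}{Z-X}\ge\bE f(X)-\varsigma\sqrt{2L}.$$
So, when $L>1$, the concave function $y\mapsto\log F(f\le y)$ has slope at least $\theta=(L-1)/(\varsigma(2+\sqrt{2L}))$ to the left of $s$. Hence $\bP(\varphi(Z)>y)\le e^{-\theta y}$, and $\bar\varphi\le1/\theta\to0$ in probability.

For the second claim, note that $y\mapsto\bP(\varphi(Z)>y)$ is log-concave by (F1). It equals $1$ at $0$ and is at most $1/2$ at $2\bar\varphi$. Hence $\bE\varphi(Z)^4\le C\bar\varphi^4$. Since $\varphi$ vanishes on the boundary of $\cB$, integration by parts gives, for any matrix $P$,
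\begin{equation}\label{eq:ibp}
\bar\varphi\tr P=2\tr(P\Gamma)+\bE\big[\varphi(Z)\ip{Z-b}{P\nabla V(Z)}\big].
\end{equation}
Let $\Pi$ be the orthogonal projection onto a hyperplane perpendicular to $A^{1/2}\bE\nabla V(Z)$, and take $P=A^{3/2}\Pi A^{1/2}$. Then $\tr P\ge1-\lambda_1^2\ge1/2$, and $\tr(P\Gamma)=\tr(A\Pi A^{1/2}\Gamma A^{1/2})\le\Lambda$. The vector $A\Pi A^{1/2}\nabla V(Z)$ has mean zero. By \eqref{eq:score}, its expected squared norm is at most $\kappa^2\tr A^2=\kappa^2$. By H\"older's inequality with exponents $(4,4,2)$ and (F4), the last term in \eqref{eq:ibp} is at most $C\bar\varphi\sqrt\Lambda$. Thus $\bar\varphi/2\le2\Lambda+C\bar\varphi\sqrt\Lambda$, which gives $\Lambda\ge c\min(\bar\varphi,1)$.

\subsection{Proof of Theorem \ref{thm:S}}
\label{sec:proof-S}

\emph{Part (1).} Since $|\bmu|^2=O(\tr A)$ and $\sigma\le\sigma_0$, the condition $\Delta\to\infty$ forces $\tr A/\|A\|_F\to\infty$. Hence $\lambda_1/\|A\|_F=\rho(A)\|A\|_F/\tr A\to0$. Also $\bmu'A\bmu=O(\lambda_1\tr A)=O(\tr A^2)$. By Theorem \ref{thm:hub}(2) and \eqref{eq:moments}, $\Sigma_{11}$ and $\Sigma_{22}$ are $o_P(N^2)$. By Theorem \ref{thm:pattern}, $\max_{i=1,2}(R_i-\mu_i)\ge cN$ with probability tending to $1$. Since $S\ge(R_i-\mu_i)^2/\Sigma_{ii}$, we get $S\to\infty$ in probability. The permutation mean of $S$ is at most $2$, so the permutation $p$-value is at most $2/S$.

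\medskip
\noindent\emph{Part (2).} Let $F=\cN(\mathbf{0},A)$. Let $\bmu$ be a leading eigenvector of $A$, scaled so that $|\bmu|^2=(\sigma^2-1)\tr A/2$. First fix $n$ and $m$, and let $\rho(A)\to\infty$ within $\mathcal{A}$. Then $\tr A/\|A\|_F\ge\rho(A)\to\infty$, so $\Delta\to\infty$.

For independent draws $X,X'$ from $F$, both $|X|^2-\tr A$ and $\ip X{X'}$ are $O_P(\|A\|_F)$. The variable $\ip\bmu X$ is normal, with standard deviation proportional to $\sqrt{\lambda_1\tr A}=\sqrt{\rho(A)}\,\|A\|_F$. This is of larger order than $\|A\|_F$ and of smaller order than $\tr A$. So two events have probability tending to $1$.
\begin{enumerate}[(i)]
\item All distances within $\bX$ are smaller than all between-sample distances, and these are smaller than all distances within $\bY$. Indeed, their squares divided by $\tr A$ tend to $2$, $(1+3\sigma^2)/2$ and $2\sigma^2$.
\item All $\bY$ points rank the $\bX$ points by distance in the same order. Indeed, $|Y_j-X_i|^2=|Y_j|^2+\tr A-2\ip\bmu{X_i}+O_P(\|A\|_F)$.
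\end{enumerate}
Now let $N\to\infty$. For each $N$, choose $A\in\mathcal{A}$ such that $\Delta\ge N$ and both events hold with probability at least $1-1/N$.

By Theorem \ref{thm:hub}(1), with probability tending to $1$ the complete graph on sample $\bX$ stays connected after its own $k$-MST is removed. On these events, Kruskal's algorithm builds $T_j$ by first building the $j$th MST of sample $\bX$. It then attaches every $\bY$ point to the $\bX$ point of rank $j$. So $|G|=k(N-1)$, $R_1=k(n-1)$, $R_2=0$, and $k$ nodes have degree at least $m+k$.

The statistic $S$ is the sum of the squared standardized values of $(m-1)R_1+(n-1)R_2$ and $R_1-R_2$ \citep{chu2019asymptotic}. The first equals $k(n-1)(m-1)$, which by \eqref{eq:moments} is exactly its permutation mean. The second exceeds its mean by $km(N-2)/N$. It equals the total degree of sample $\bX$ minus $|G|$, so its permutation variance is
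$$\frac{nm}{N(N-1)}\sum_{i=1}^N\left(|G_i|-\frac{2|G|}N\right)^2\ge\frac{nm\,k(m-k)^2}{N(N-1)} .$$
Therefore
$$S\le\frac{km(N-2)^2(N-1)}{nN(m-k)^2}\to\frac k{pq}.$$
When $k=1$ and $n=m$, the bound equals $4(N-1)/N<4$.

\subsection{Proof of Theorem \ref{thm:onesided}}
\label{sec:proof-onesided}

Let $G^\circ$ be the graph of the observed within-sample edges. By Theorems \ref{thm:pattern} and \ref{thm:hub}(1), it has at least $cN$ edges with probability tending to $1$, and its maximum degree is $o_P(N)$. Orient each component of each $T_j$ toward a root, so that every node has at most $k$ outgoing edges in $G$.

Let $I$ be the set labeled $\bX$ after a random permutation, and let $R_1^*$ be the number of edges of $G$ inside $I$. Let $R^\circ$ be the number of edges of $G^\circ$ directed from $I$ to its complement. Counting the edges directed out of nodes in $I$ gives $R_1^*\le kn-R^\circ$.

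The permutation mean of $R^\circ$ is $|G^\circ|nm/(N(N-1))$. With probability tending to $1$, this is at least $2c_0N$ for a constant $c_0>0$. We can write $R^\circ$ as the total out-degree of $I$ in $G^\circ$ minus the number of edges of $G^\circ$ inside $I$. The first term has permutation variance at most $k^2N$. The second has permutation variance $o_P(N^2)$, by \eqref{eq:moments} applied to $G^\circ$.

By Chebyshev's inequality, the permutation probability that $R_1^*\ge kn-c_0N$ tends to $0$ in probability. The same holds for the other sample, with $m$ in place of $n$. By Theorem \ref{thm:pattern}, $R_1\ge kn-c_0N$ or $R_2\ge km-c_0N$ with probability tending to $1$. Hence $\min(\hat p_1,\hat p_2)\to0$ in probability.

\end{document}
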